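\documentclass[pra,twocolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\scode}[1]{[\![#1]\!]}
\newcommand{\qcode}[1]{(\!(#1)\!)}

\begin{document}

\title{Degeneracy Saves at Most $11d$ Qubits at Distance $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Degenerate quantum codes are now known to obey the quantum Hamming bound. This does not tell us whether they are better than nondegenerate codes, because at most distances no known code comes near that bound. We compare the two classes directly. We show that every $\qcode{n,K,d}$ qubit code, additive or not, can be replaced by a nondegenerate code of the same dimension and distance on at most $n+11d$ qubits, and that a stabilizer code can be so replaced by a pure stabilizer code. For stabilizer codes we also prove an exact result. At all but $O(d^{3}\log^{3}N)$ of the lengths $n\leq N$, every degenerate $\scode{n,k,d}$ code is strictly worse than some pure code, which has either one more logical qubit or one fewer physical qubit. This covers almost all lengths when $d=o(N^{1/3}/\log N)$. At those lengths it answers a question that Nemec and Tansuwannont settled for $d=3$ and left open for larger distances.
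\end{abstract}

\maketitle

\section{Introduction}

A classical code must tell apart all the errors that it corrects. A quantum code need not, since two errors may act in the same way on every encoded state. Codes that use this freedom are called degenerate. They include Shor's nine-qubit code and all stabilizer codes with sparse checks and large distance, and it has been asked since the early years of the subject whether they can have better parameters than nondegenerate codes \cite{Gottesman1997,Calderbank1998}.

Most work on this question has concerned the quantum Hamming bound, whose usual proof requires nondegeneracy. Zhang and Chen recently proved the bound for all codes \cite{Zhang2026a,Zhang2026b}. Before that, Nemec and Tansuwannont \cite{NT2023} had shown that long degenerate stabilizer codes satisfy a stricter bound. The Hamming bound is nearly attained at distance 3, so they could deduce that most optimal distance-3 stabilizer codes are nondegenerate. They pointed out that this reasoning stops at higher distances, where the optimal parameters are unknown, and left open whether degenerate codes fall short of the optimum there too.

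In this paper we compare degenerate and nondegenerate qubit codes without knowing the optimal parameters of either. Our first result (Theorem~\ref{thm:exact} and Corollary~\ref{cor:beaten}) is that, for all but $O(d^{3}\log^{3}N)$ of the lengths $n\leq N$, the existence of a degenerate $\scode{n,k,d}$ stabilizer code implies that of a pure stabilizer code with parameters
\begin{equation}
\begin{cases}
\scode{n,k+1,d} & \text{if $n$ is even},\\
\scode{n-1,k,d} & \text{if $n$ is odd}.
\end{cases}
\end{equation}
At the even lengths in question, the best stabilizer code has exactly as many checks as the best classical additive code over $\mathbb{F}_{4}$ has binary checks.

Our second result (Theorems~\ref{thm:stab} and \ref{thm:general}) has no exceptional lengths, holds at every distance, and includes nonadditive codes. If an $\qcode{n,K,d}$ code exists, then a nondegenerate $\qcode{n',K,d}$ code exists with
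\begin{equation}\label{eq:main}
n'\leq n+11d.
\end{equation}
If the first code is a stabilizer code, the second can be taken to be a pure stabilizer code. For $d\geq3$ the redundancy of a long optimal code has order $d\log(n/d)$. Hence, whenever $d=o(n)$, degeneracy can save only a vanishing fraction of it.

\section{Degenerate and Impure Codes}

All codes are on qubits, $d\geq2$, and $\log$ denotes the logarithm to base 2. A Pauli operator is a tensor product of the matrices $I,X,Y,Z$. Its support is the set of qubits where the factor is not $I$, and its weight $\wt$ is the size of its support.

An $\qcode{n,K,d}$ code is a subspace of $(\mathbb{C}^{2})^{\otimes n}$ of dimension $K\geq2$ whose projector $P$ satisfies
\begin{equation}
PEP=\lambda(E)P
\end{equation}
for a scalar $\lambda(E)$ whenever $E$ is a Pauli operator of weight less than $d$ \cite{Knill1997}. Thus $d$ is a guaranteed lower bound on the distance, and the notions below are taken relative to this $d$. The redundancy of the code is $n-\log K$.

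Let $t=\lfloor(d-1)/2\rfloor$ and let $\mathcal{E}$ be the set of Pauli operators of weight at most $t$. The Knill--Laflamme matrix of the code is
\begin{equation}
G_{E,F}=\frac{\tr(PEF)}{K},\qquad E,F\in\mathcal{E}.
\end{equation}
It is positive semidefinite and has unit diagonal. The code is degenerate if $G$ is singular. It is pure if $\lambda(E)=0$ whenever $0<\wt(E)<d$, in which case $G$ is the identity. Subcodes of pure codes are pure.

An $\scode{n,k,d}$ stabilizer code has $K=2^{k}$. We ignore phases and regard its stabilizer $\mathcal{S}$ as a vector space of dimension $n-k$ over $\mathbb{F}_{2}$. Every Pauli operator of weight less than $d$ that commutes with $\mathcal{S}$ belongs to $\mathcal{S}$, and the code is pure exactly when the identity is the only such operator. For a set $A$ of qubits, $\mathcal{S}_{A}$ denotes the subspace of elements supported in $A$.

Every degenerate code is impure, and for stabilizer codes with $d$ odd the converse holds. We state our results on stabilizer codes in terms of purity, which gives the stronger statements.

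\section{Upper and Lower Bounds}

Let $V(n,u)=\sum_{i\leq u}3^{i}\binom{n}{i}$. Taking $z=u/(3n)$ in the inequality $V(n,u)\leq z^{-u}(1+3z)^{n}$ gives
\begin{equation}\label{eq:volume}
V(n,u)\leq(3en/u)^{u}\qquad(0<u\leq3n).
\end{equation}
The quantum Hamming bound is the statement $K\,V(n,t)\leq2^{n}$. For nondegenerate codes it follows by counting dimensions \cite{Ekert1996,Knill1997}. Gottesman extended it to degenerate stabilizer codes with $t\leq2$ \cite{Gottesman1997}, Li and Xing to all sufficiently long codes of a given distance \cite{Li2010}, and Dallas et al.\ to $d<127$ \cite{Dallas2022}. After the general proof by Zhang and Chen, Grishin and Zabokritskiy showed that the strengthened bounds of Yu, Lai, and Oh also hold for impure codes \cite{Grishin2026}.

Building on \cite{Nemec2023}, Nemec and Tansuwannont \cite{NT2023} proved that an $\scode{n,k,2t+1}$ code with $\ell$ independent stabilizer generators of weight at most $2t$ satisfies
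\begin{equation}\label{eq:NT}
k\leq n-\log V(n-2t\ell,t)-\ell
\end{equation}
once $n$ is large in terms of $\ell$ and $t$. Their conclusion about optimal codes combines the case $t=1$ with the determination of the best distance-3 stabilizer codes by Yu et al.\ \cite{Yu2013}.

The corresponding question for random errors is better understood. Degenerate codes exceed the hashing rate of a very noisy depolarizing channel \cite{DiVincenzo1998}. At low noise the gain was first shown to be small \cite{Leditzky2018}, and recently to be zero \cite{LowNoiseA,LowNoiseB}. Those results concern capacities and do not compare codes of a given minimum distance.

For lower bounds we use the quantum Gilbert--Varshamov bound \cite{Calderbank1997} in the following form. Define
\begin{equation}
\varphi(a)=d\log\!\left(1+\frac{a}{d}\right),\qquad f(a)=\lceil\varphi(a)\rceil+6d.
\end{equation}
The function $\varphi$ is increasing and satisfies $\varphi(a+b)\leq\varphi(a)+\varphi(b)$ for $a,b\geq0$. Note that $\varphi(3d)=2d$, so $3d+f(3d)=11d$.

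\begin{lemma}\label{lem:GV}
For every integer $a\geq1$ there is a pure $\scode{a+f(a),a,d}$ stabilizer code.
\end{lemma}
\begin{proof}
Put $m=a+f(a)$. Since $\lceil\varphi(a)\rceil\leq2a$, we have $m\leq6(a+d)$, and Eq.~\eqref{eq:volume} gives
\begin{equation}
V(m,d)\leq(18e)^{d}(1+a/d)^{d}<2^{f(a)}.
\end{equation}
Choose uniformly a commuting space of Pauli operators of dimension $f(a)$ on $m$ qubits. By symmetry, a given nonidentity Pauli operator commutes with it with probability $(2^{2m-f(a)}-1)/(2^{2m}-1)\leq2^{-f(a)}$. With positive probability, no nonidentity operator of weight less than $d$ does so.
\end{proof}

Lemma~\ref{lem:GV} and the quantum Hamming bound limit the number of qubits saved by degeneracy to $O(d\log(n/d))$. This is the order of the entire redundancy.

We also need a classical quantity. Call a list of Pauli operators on $n$ qubits \emph{detecting} if every nonidentity Pauli operator of weight less than $d$ anticommutes with one of them. The operators in the list need not commute. Let $\rho(n)=\rho_{d}(n)$ be the least size of a detecting list. Under the usual identification of Pauli operators with $\mathbb{F}_{4}^{n}$ \cite{Calderbank1998}, the largest additive code of length $n$ and distance at least $d$ has $2^{2n-\rho(n)}$ words.

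The restriction of a detecting list to a subset of the qubits is detecting, so $\rho$ is nondecreasing. We have $\rho(1)=2$ and $V(n,d-1)\leq(4n)^{d-1}$. Choosing a list at random therefore shows that
\begin{equation}\label{eq:rho}
2\leq\rho(n)\leq\lceil(d-1)\log(4n)\rceil.
\end{equation}
The value of $\rho(n)$ is unknown in general, and these are the only facts about it that we use.

\section{New Bounds for Degenerate Stabilizer Codes}

Our first aim is to replace the Hamming term in Eq.~\eqref{eq:NT} by the true optimum. The idea is that $\rho$ grows so slowly that it is constant on a long interval around most lengths. Inside such an interval we can discard some qubits at no cost, while every check that we discard with them is a gain.

We begin by discarding qubits. The argument combines the one in \cite{Gottesman1997,NT2023} with the passage from stabilizer codes to classical codes used by Cleve \cite{Cleve1997} and by Ashikhmin and Litsyn \cite{Ashikhmin1999}.

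\begin{lemma}\label{lem:down}
Suppose an $\scode{n,k,d}$ stabilizer code has $\ell$ independent stabilizer elements supported in a set $T$ of at most $\sigma$ qubits. Put $c=n-k-\ell$. If $n>\sigma+c$, then
\begin{equation}
c\geq\rho(n-\sigma-c).
\end{equation}
\end{lemma}
\begin{proof}
Complete the $\ell$ elements to a basis of $\mathcal{S}$ with $g_{1},\dots,g_{c}$. Start with $A$ equal to the complement of $T$. The spaces $\mathcal{S}_{A}$ and $\mathcal{S}_{T}$ meet trivially, so $\dim\mathcal{S}_{A}\leq c$. As long as $\mathcal{S}_{A}$ is nontrivial, remove from $A$ a qubit on which some element of $\mathcal{S}_{A}$ acts. Each removal lowers $\dim\mathcal{S}_{A}$, so we finish with $|A|\geq n-\sigma-c$ and $\mathcal{S}_{A}$ trivial.

A Pauli operator on $A$ that commutes with $g_{1},\dots,g_{c}$ commutes with all of $\mathcal{S}$. If its weight is less than $d$, it lies in $\mathcal{S}_{A}$ and is the identity. The restrictions of $g_{1},\dots,g_{c}$ to $A$ thus form a detecting list.
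\end{proof}

To return from classical codes to quantum codes we must make the checks commute. We do so with the puncture code of Rains \cite{Rains1999}, together with a zero-sum result from the Appendix that lets us prescribe the length.

\begin{lemma}\label{lem:up}
Let $n$ be even and $r=\rho(n)$. If $n\geq r^{2}$ and $\rho(n+r^{2})=r$, then there are pure $\scode{n,n-r,d}$ and $\scode{n+1,n-r,d}$ stabilizer codes.
\end{lemma}
\begin{proof}
Put $m=\binom{r}{2}$. Since $r\geq2$, we have $2m+2\leq r^{2}$. Hence there is a detecting list $g_{1},\dots,g_{r}$ on $n+2m+2$ qubits. For each qubit $i$, let $\omega_{i}\in\mathbb{F}_{2}^{m}$ record which pairs $g_{a},g_{b}$ have anticommuting factors at $i$. By Lemma~\ref{lem:zerosum} in the Appendix, there is a set $A$ of exactly $n$ qubits with $\sum_{i\in A}\omega_{i}=0$.

The restrictions $h_{1},\dots,h_{r}$ of the list to $A$ therefore commute. They form a detecting list, and they are independent because $\rho(n)=r$. They generate the stabilizer of the first code.

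For the second code, take a qubit $j\notin A$. Let $u_{a}=1$ if $g_{a}$ anticommutes with $Z_{j}$, and $u_{a}=0$ otherwise. Since the $h_{a}$ are independent, some Pauli operator $h_{0}$ on $A$ anticommutes with $h_{a}$ exactly when $u_{a}=1$. The operators
\begin{equation}
h_{0}\otimes Z,\qquad h_{a}\otimes X^{u_{a}}\quad(1\leq a\leq r)
\end{equation}
on $A\cup\{j\}$ commute and are independent.

Suppose $E\otimes F$ has weight less than $d$ and commutes with all of them. Let $F'=Z$ if $F\in\{Y,Z\}$, and $F'=I$ otherwise. Then $E\otimes F'$ has weight less than $d$ and commutes with every $g_{a}$, so it is the identity. Thus $E=I$ and $F\in\{I,X\}$. Commutation with $h_{0}\otimes Z$ excludes $F=X$, so the code is pure with distance at least $d$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $d\geq2$, $N\geq1$, and $\sigma\geq0$ be integers, and put $R=\lfloor d\log(8N)\rfloor$. The following hold for all but at most $R^{3}+\sigma R$ of the lengths $n\leq N$.
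\begin{enumerate}
\item Every $\scode{n,k,d}$ stabilizer code that has $\ell\geq0$ independent stabilizer elements supported in a common set of at most $\sigma$ qubits satisfies
\begin{equation}\label{eq:exact}
k\leq n-\rho(n)-\ell.
\end{equation}
\item If $n$ is even, there is a pure $\scode{n,n-\rho(n),d}$ stabilizer code. If $n$ is odd, there are pure stabilizer codes of distance $d$ with $n-\rho(n)-1$ logical qubits at both of the lengths $n-1$ and $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $n\leq N$ regular if $n>\sigma+R^{2}$ and
\begin{equation}\label{eq:regular}
\rho(n-\sigma-R)=\rho(n+R^{2}).
\end{equation}
When $\sigma+R^{2}<n\leq N$, both arguments lie between $1$ and $2N$. By Eq.~\eqref{eq:rho} we have $2\leq\rho\leq R$ on that range, so $\rho$ increases at most $R-2$ times there. Each increase makes Eq.~\eqref{eq:regular} fail for at most $\sigma+R+R^{2}$ values of $n$. The number of lengths that are not regular is therefore at most
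\begin{equation}
\sigma+R^{2}+(R-2)(\sigma+R+R^{2})\leq R^{3}+\sigma R.
\end{equation}

Let $n$ be regular, and put $c=n-k-\ell$. If $c\geq R$, then $c\geq\rho(n)$ at once. If $c<R$, Lemma~\ref{lem:down} gives $c\geq\rho(n-\sigma-R)=\rho(n)$. This proves the first statement.

For the second, let $n'=2\lfloor n/2\rfloor$ and $r=\rho(n)$. Then $n'\geq R^{2}\geq r^{2}$, and Eq.~\eqref{eq:regular} gives $\rho(n')=\rho(n'+r^{2})=r$. Apply Lemma~\ref{lem:up} to $n'$.
\end{proof}

At the even lengths covered by the theorem, the case $\ell=0$ shows that the optimal number of logical qubits is exactly $n-\rho(n)$. Equation~\eqref{eq:exact} then says that each of the $\ell$ elements costs a full logical qubit, measured from the optimum.

\begin{corollary}\label{cor:beaten}
For all but at most $2(d\log(8N))^{3}$ of the lengths $n\leq N$, the following holds. If there is an impure $\scode{n,k,d}$ stabilizer code, then there is a pure one. There is also a pure $\scode{n,k+1,d}$ stabilizer code if $n$ is even, and a pure $\scode{n-1,k,d}$ stabilizer code if $n$ is odd.
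\end{corollary}
\begin{proof}
Take $\sigma=d-1$ and $\ell=1$ in Theorem~\ref{thm:exact} to get $k\leq n-\rho(n)-1$. Then pass to stabilizer subcodes of the pure codes given by the theorem.
\end{proof}

\begin{corollary}\label{cor:heavy}
Fix $d$. For all but $O(N/\log N)$ of the even lengths $n\leq N$, every $\scode{n,k,d}$ stabilizer code with the largest possible $k$ has all of its nonidentity stabilizer elements of weight greater than $N/\log^{2}N$.
\end{corollary}
\begin{proof}
Take $\sigma=\lfloor N/\log^{2}N\rfloor$ and $\ell=1$ in Theorem~\ref{thm:exact}.
\end{proof}

Some exceptional lengths are unavoidable. Appending a qubit in the state $\ket{0}$ to a perfect distance-3 code gives a degenerate code of even length $(4^{j}+2)/3$, which is optimal by the Hamming bound. Nor can the distinction between even and odd lengths be dropped for every $d$. For odd $n\geq5$ there is no $\scode{n,n-2,2}$ code \cite{Calderbank1998}, so appending $\ket{0}$ to the $\scode{n-1,n-3,2}$ code gives an impure optimal code.

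We now turn to arbitrary lengths and distances. Our tool is to protect a small set of qubits with a second code. Lai and Brun used this device for the receiver's qubits of an entanglement-assisted code \cite{Lai2012}; see also the quantum Construction~X of Lison\v{e}k and Singh \cite{Lisonek2014}.

\begin{lemma}\label{lem:protect}
Let $W$ be an isometry from $\mathbb{C}^{K}$ into the qubits of a disjoint union $A\cup B$, where $|B|=a\geq1$. Suppose $W^{\dagger}EW=\mu(E)I$ for a scalar $\mu(E)$ whenever $E$ is a Pauli operator on $A$ of weight less than $d$. Then there is an $\qcode{|A|+a+f(a),K,d}$ code in which, for $E$ on $A$ and $F$ on the remaining qubits with $\wt(E\otimes F)<d$,
\begin{equation}
\lambda(E\otimes F)=
\begin{cases}
\mu(E) & \text{if } F=I,\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
It is a stabilizer code if the image of $W$ is one.
\end{lemma}
\begin{proof}
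Apply to $B$ a Clifford encoding isometry $J$ for the code of Lemma~\ref{lem:GV}. Since that code is pure, $J^{\dagger}FJ=0$ whenever $0<\wt(F)<d$.
\end{proof}

One could take for $B$ the at most $n-k$ qubits removed in the proof of Lemma~\ref{lem:down} with $T$ empty. This already gives a pure code, at a cost of at most $f(n-k)$ qubits, which for good codes has order $d\log\log(n/d)$. To remove the dependence on $n$, we protect only a set of qubits that contains enough stabilizer elements to pay for its own protection. Few low-weight elements survive outside a best such set, and we deal with those separately.

\begin{theorem}\label{thm:stab}
If there is an $\scode{n,k,d}$ stabilizer code, then there is a pure $\scode{n',k,d}$ stabilizer code with $n'\leq n+11d$. If the given code has $\ell$ independent stabilizer elements supported in a common set of at most $\sigma$ qubits, we can take
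\begin{equation}\label{eq:refined}
n'\leq n+11d-\ell+\lceil d\log(1+\sigma/d)\rceil.
\end{equation}
\end{theorem}
\begin{proof}
It suffices to prove Eq.~\eqref{eq:refined}, since we may take $\ell=\sigma=0$. Choose a set $T$ of qubits that maximizes $\dim\mathcal{S}_{T}-\varphi(|T|)$. Put $b=\dim\mathcal{S}_{T}$, and let $A$ be the complement of $T$. By the choice of $T$,
\begin{equation}\label{eq:profit}
b-\varphi(|T|)\geq\ell-\varphi(\sigma).
\end{equation}
For every $A'\subseteq A$ the same choice gives
\begin{align}
b+\dim\mathcal{S}_{A'}&\leq\dim\mathcal{S}_{T\cup A'}\nonumber\\
&\leq b-\varphi(|T|)+\varphi(|T|+|A'|)\nonumber\\
&\leq b+\varphi(|A'|).
\end{align}
Thus every $j$-dimensional subspace of $\mathcal{S}_{A}$ acts on at least $d(2^{j/d}-1)$ qubits. By Lemma~\ref{lem:count} in the Appendix, $\mathcal{S}_{A}$ has fewer than $8^{d}$ elements of weight less than $d$.

A nonidentity Pauli operator on $A$ commutes with $3d$ independent uniformly random Pauli operators on $A$ with probability $8^{-d}$. We can therefore fix Pauli operators $Q_{1},\dots,Q_{3d}$ on $A$ such that every nonidentity element of $\mathcal{S}_{A}$ of weight less than $d$ anticommutes with one of them.

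Apply a Clifford unitary on $T$ that takes a basis of $\mathcal{S}_{T}$ to the $Z$ operators of $b$ qubits. These qubits are then in the state $\ket{0}$ in every codeword, and we discard them. Let $W_{0}$ be an encoding isometry for the result. The qubits of $A$ have not been touched. Hence $W_{0}^{\dagger}EW_{0}=0$ for every Pauli operator $E\notin\mathcal{S}_{A}$ on $A$ of weight less than $d$.

Next add $3d$ qubits in the state $\ket{+}$ and apply $Q_{i}$ controlled on the $i$th of them. These are Clifford operations, and the encoding isometry becomes
\begin{equation}
W=2^{-3d/2}\sum_{y\in\{0,1\}^{3d}}Q_{1}^{y_{1}}\cdots Q_{3d}^{y_{3d}}W_{0}\otimes\ket{y}.
\end{equation}
For a Pauli operator $E$ on $A$, the operator $W^{\dagger}EW$ equals $W_{0}^{\dagger}EW_{0}$ if $E$ commutes with every $Q_{i}$, and is zero otherwise. It therefore vanishes whenever $0<\wt(E)<d$.

Apply Lemma~\ref{lem:protect}, with $B$ the set of the $a=|T|-b+3d$ qubits outside $A$. The result is a pure stabilizer code. Since $\varphi(a)\leq\varphi(|T|)+2d$, its length is
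\begin{equation}
n-b+3d+f(a)\leq n+11d+\lceil\varphi(|T|)-b\rceil.
\end{equation}
Equation~\eqref{eq:profit} completes the proof.
\end{proof}

The theorem also limits how degenerate a shortest code can be, with no exceptional parameters. Suppose $n$ is the least length of a stabilizer code with given $k$ and $d$, and such a code has $\ell$ independent stabilizer elements of weight less than $d$. Taking $\sigma=\ell d$ in Eq.~\eqref{eq:refined} gives $\ell\leq11d+\lceil d\log(1+\ell)\rceil$. Hence $\ell=O(d\log d)$, however large $k$ is.

\section{New Bounds for Degenerate Nonadditive Codes}

A general code need not have stabilizer elements to count, and the kernel of its Knill--Laflamme matrix may involve every qubit. We therefore superpose several copies of the code, moved by symmetries so that their kernels have no common vector.

Let $\mathcal{U}$ be the group generated by qubit permutations and single-qubit Clifford unitaries, taken modulo phases. For $U\in\mathcal{U}$, the map $E\mapsto U^{\dagger}EU$ acts on the span of $\mathcal{E}$ by a signed permutation matrix $O_{U}$ that preserves weights. If a code $\mathcal{C}$ has Knill--Laflamme matrix $G$, then $U\mathcal{C}$ has the same parameters and has matrix $O_{U}^{\mathsf{T}}GO_{U}$.

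\begin{lemma}\label{lem:mix}
Let $\mathcal{C}$ be an $\qcode{n,K,d}$ code with Knill--Laflamme matrix $G$. Let $D=2^{\kappa}$ for an integer $\kappa\geq1$, and let $U_{1},\dots,U_{D}\in\mathcal{U}$. There is an $\qcode{n+\kappa+f(\kappa),K,d}$ code whose Knill--Laflamme matrix is a direct sum of principal submatrices of
\begin{equation}
\bar{G}=\frac{1}{D}\sum_{y=1}^{D}O_{U_{y}}^{\mathsf{T}}GO_{U_{y}}.
\end{equation}
\end{lemma}
\begin{proof}
Define an isometry on $\mathcal{C}$ by
\begin{equation}
W\ket{\psi}=D^{-1/2}\sum_{y=1}^{D}U_{y}\ket{\psi}\otimes\ket{y},
\end{equation}
where $y$ is stored in a set $B$ of $\kappa$ new qubits. For $E$ of weight less than $d$ on the original qubits, $W^{\dagger}EW$ is the scalar $(DK)^{-1}\sum_{y}\tr(PU_{y}^{\dagger}EU_{y})$. Apply Lemma~\ref{lem:protect}. In the resulting code, the matrix entry for the errors $E\otimes F$ and $E'\otimes F'$ is $\bar{G}_{E,E'}$ if $F=F'$, and is zero otherwise.
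\end{proof}

The next lemma shows that a single copy of a code of small redundancy removes a definite fraction of any remaining kernel.

\begin{lemma}\label{lem:kernel}
Let $G$ be the Knill--Laflamme matrix of an $\qcode{n,K,d}$ code with $1\leq t\leq n/4$. Put
\begin{equation}
r=n-\log K,\qquad x=\sqrt{t/n},\qquad\gamma=2^{-4xr}.
\end{equation}
For every $D\geq1$ there are $U_{1},\dots,U_{D}\in\mathcal{U}$ for which the kernel of $\bar{G}$ has dimension at most $(1-\gamma)^{D}V(n,t)$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the diagonal matrix with entries $x^{\wt(E)/2}$. It is invertible and commutes with every $O_{U}$, so it is enough to prove the claim with $H=\Delta G\Delta$ in place of $G$. Let $\Pi$ be the orthogonal projector onto the range of $H$. For each Pauli operator $Q$, put $\alpha_{Q}=(\tr(PQ)/K)^{2}$.

If $v$ is the standard basis vector indexed by $E\in\mathcal{E}$, then $H_{E,E}=\langle\Pi v,Hv\rangle\leq\|\Pi v\|\,\|Hv\|$. Here $H_{E,E}=x^{\wt(E)}$ and $\|\Pi v\|^{2}=\Pi_{E,E}$. Also $|G_{F,E}|^{2}=\alpha_{Q}$ when $F$ is proportional to $QE$. It follows that
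\begin{equation}\label{eq:leverage}
\frac{1}{\Pi_{E,E}}\leq\frac{\|Hv\|^{2}}{H_{E,E}^{2}}\leq\sum_{Q}\alpha_{Q}\,x^{\wt(QE)-\wt(E)},
\end{equation}
where $Q$ runs over all Pauli operators on $n$ qubits.

Fix $j\leq t$ and let $E$ be uniform among the Pauli operators of weight $j$. Let $\iota=|\supp Q\cap\supp E|$, so that $\wt(QE)-\wt(E)\geq\wt(Q)-2\iota$. A given set of $i$ qubits lies in $\supp E$ with probability at most $(t/n)^{i}=x^{2i}$. Therefore
\begin{equation}
\mathbb{E}\,x^{-2\iota}\leq\mathbb{E}\sum_{i\geq0}\binom{\iota}{i}x^{-2i}\leq2^{\wt(Q)}.
\end{equation}
By Eq.~\eqref{eq:leverage} and Lemma~\ref{lem:hyper} in the Appendix,
\begin{equation}
\mathbb{E}\,\frac{1}{\Pi_{E,E}}\leq\sum_{Q}\alpha_{Q}(2x)^{\wt(Q)}\leq2^{4xr}.
\end{equation}
Jensen's inequality now shows that the mean of $\Pi_{E,E}$ over each weight class is at least $\gamma$.

Let $\Pi_{U}=O_{U}^{\mathsf{T}}\Pi O_{U}$, and average this matrix over $U\in\mathcal{U}$. The average is diagonal, because $\mathcal{U}$ contains the Pauli operators. Since $\mathcal{U}$ is transitive on each weight class, the diagonal entries are the means just estimated. The average is thus at least $\gamma I$.

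Let $\mathcal{K}$ be any subspace of $\mathbb{C}^{\mathcal{E}}$, with projector $\Lambda$. Some $U$ satisfies $\tr(\Lambda\Pi_{U}\Lambda)\geq\gamma\dim\mathcal{K}$. The eigenvalues of $\Lambda\Pi_{U}\Lambda$ lie in $[0,1]$, so its rank is at least $\gamma\dim\mathcal{K}$. Hence
\begin{equation}
\dim(\mathcal{K}\cap\ker\Pi_{U})\leq(1-\gamma)\dim\mathcal{K}.
\end{equation}
Starting from the whole space, choose $U_{1},\dots,U_{D}$ successively in this way. The matrices $O_{U_{y}}^{\mathsf{T}}HO_{U_{y}}$ are positive semidefinite, so the kernel of their sum is $\bigcap_{y}\ker\Pi_{U_{y}}$.
\end{proof}

\begin{theorem}\label{thm:general}
If there is an $\qcode{n,K,d}$ code, then there is a nondegenerate $\qcode{n',K,d}$ code with $n'\leq n+11d$.
\end{theorem}
\begin{proof}
For $d=2$ we have $t=0$ and every code is nondegenerate, so let $d\geq3$. Put $k=\lceil\log K\rceil\leq n$ and $r=n-\log K$. If $k+f(k)\leq n+11d$, take a $K$-dimensional subcode of the pure code in Lemma~\ref{lem:GV}.

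Otherwise $n-k\leq\lceil\varphi(k)\rceil-5d-1<\varphi(n)-5d$. Since $r<n-k+1$ and $1\leq d/3$, we obtain
\begin{equation}\label{eq:reduction}
0\leq r<ds,\qquad s=\log\!\left(1+\frac{n}{d}\right)-\frac{14}{3}.
\end{equation}
Under this condition, Lemma~\ref{lem:numeric} in the Appendix shows that $t\leq n/4$ and that $(1-\gamma)^{D}V(n,t)<1$ for $D=2^{3d}$. By Lemma~\ref{lem:kernel} we can make $\bar{G}$ positive definite, and then all of its principal submatrices are positive definite. Lemma~\ref{lem:mix} with $\kappa=3d$ gives a nondegenerate code of length $n+3d+f(3d)=n+11d$.
\end{proof}

Nondegeneracy is only a condition on rank. At a slightly higher price, the error spaces can be made almost orthogonal, while the error correction remains exact.

\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ with the following property. If there is an $\qcode{n,K,d}$ code and $0<\varepsilon<1$, then there is an $\qcode{n',K,d}$ code with
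\begin{equation}
n'\leq n+Cd\log\log(4+n/d)+C\log(1/\varepsilon)
\end{equation}
whose Knill--Laflamme matrix is within $\varepsilon$ of the identity in operator norm.
\end{theorem}
\begin{proof}
As in the preceding proof, we may assume that $d\geq3$ and that Eq.~\eqref{eq:reduction} holds. By Lemma~\ref{lem:hyper}, $\|G\|\leq L$, where $L=2^{d+1}(1+2s)^{t}$. Choose $U_{1},\dots,U_{D}$ to be independent uniformly random Pauli operators. The matrices $O_{U_{y}}^{\mathsf{T}}GO_{U_{y}}$ are then independent and positive semidefinite, with mean $I$ and norm at most $L$. For such matrices the matrix Chernoff bound \cite{Tropp2012} states that
\begin{equation}
\Pr\!\left[\|\bar{G}-I\|>\varepsilon\right]\leq2V(n,t)\,e^{-\varepsilon^{2}D/(3L)}.
\end{equation}
Let $D=2^{\kappa}$ be the least power of two exceeding $3L\varepsilon^{-2}\ln(2V(n,t))$, so that this probability is less than one. By Eq.~\eqref{eq:volume},
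\begin{equation}
\kappa=O\!\left(d\log\log(4+n/d)+\log(1/\varepsilon)\right).
\end{equation}
Lemma~\ref{lem:mix} adds $\kappa+f(\kappa)\leq3\kappa+6d$ qubits and gives the required code.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $d\geq3$ and $k=\log K>d$. Let $r_{\mathrm{all}}$ be the least redundancy of a code of dimension $K$ and distance $d$, and let $r_{\mathrm{nd}}$ be the least redundancy of a nondegenerate one. Then
\begin{equation}
1-\frac{44}{\log(k/d)}\leq\frac{r_{\mathrm{all}}}{r_{\mathrm{nd}}}\leq1.
\end{equation}
For integer $k$, the same inequalities compare stabilizer codes with pure stabilizer codes.
\end{corollary}
\begin{proof}
A nondegenerate code of length $n\geq k$ has redundancy at least $\log\binom{n}{t}\geq t\log(n/t)$. Since $d/4\leq t\leq d$, this gives $r_{\mathrm{nd}}\geq(d/4)\log(k/d)$. Theorem~\ref{thm:general} gives $r_{\mathrm{nd}}-r_{\mathrm{all}}\leq11d$. For stabilizer codes, use Theorem~\ref{thm:stab} instead.
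\end{proof}

\section{Conclusion}

We have compared degenerate qubit codes with the best nondegenerate ones, at distances where the parameters of neither are known. For stabilizer codes with $d=o(N^{1/3}/\log N)$, degeneracy is a strict disadvantage at almost all lengths up to $N$, so the behavior found in \cite{NT2023} does not depend on the existence of nearly perfect codes. For all codes and all parameters, degeneracy saves at most $11d$ qubits.

We have not tried to optimize the constant 11. When $\log K\leq31d$, Eq.~\eqref{eq:main} already follows from Lemma~\ref{lem:GV}, and its interest lies in the range where $n/d$ is large. In particular, our results do not decide whether degenerate codes can have a higher asymptotic rate at a fixed positive relative distance. Replacing $11d$ by $o(d)$ would show that they cannot.

For fixed $d$, Corollary~\ref{cor:beaten} allows $O(\log^{3}N)$ exceptional lengths, while our examples at $d=3$ number only $\Theta(\log N)$. The extra factors come from the qubits given up in Lemma~\ref{lem:up} to make the checks commute. A cheaper way to do this would also extend the range of $d$.

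Nemec and Tansuwannont also asked whether degeneracy or impurity is the right notion for nonadditive codes. Our method removes degeneracy from any code, but in the nonadditive case it achieves purity only approximately, in the sense of Theorem~\ref{thm:robust}. We do not know whether $O(d)$ additional qubits always suffice for exact purity.

\appendix
\section*{Appendix}

We collect here the auxiliary results used above. The first rests on a theorem of Enomoto, Frankl, Ito, and Nomura \cite{Enomoto1987}: \emph{a binary linear code of length $4j$ and dimension greater than $2j$ contains a word of weight $2j$.}

\begin{lemma}\label{lem:zerosum}
Let $n\geq2m+2$ be even. Among any $n+2m+2$ vectors $\omega_{i}\in\mathbb{F}_{2}^{m}$, repetitions allowed, one can choose exactly $n$ whose sum is zero.
\end{lemma}
\begin{proof}
The sum of all the vectors $(\omega_{i},1)\in\mathbb{F}_{2}^{m+1}$ lies in their span, so it equals the sum of at most $m+1$ of them. Delete those. The remaining vectors have sum zero, and their number is $n+w$, where $w$ is even and $m+1\leq w\leq2m+2$.

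Since $w\leq n$, we can select $2w$ of the remaining vectors. The subsets of the selection with sum zero form a binary linear code of length $2w$ and dimension at least $2w-m>w$. By the theorem just quoted, one of these subsets has size $w$. Deleting it leaves $n$ vectors with sum zero.
\end{proof}

The proof of the next lemma follows Karger's contraction argument for counting small cuts \cite{Karger1993}, which Khanna, Putterman, and Sudan adapted to linear codes \cite{Khanna2024}. Here the supports grow exponentially with the dimension, which makes the count independent of the length.

\begin{lemma}\label{lem:count}
Let $\mathcal{W}$ be an $\mathbb{F}_{2}$-space of Pauli operators modulo phases. Suppose that, for every $j$, each $j$-dimensional subspace acts on at least $d(2^{j/d}-1)$ qubits. Then $\mathcal{W}$ has fewer than $8^{d}$ elements of weight less than $d$.
\end{lemma}
\begin{proof}
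Call such elements light, and define
\begin{equation}
M_{j}=4^{d}\prod_{2d<i\leq j}\left(1+\frac{1}{2^{i/d}-2}\right).
\end{equation}
We show by induction that a subspace of dimension $j$ has at most $M_{j}$ light elements. This is clear for $j\leq2d$.

Let $j>2d$. Averaging over the qubits on which the subspace acts, we find one where at most a fraction $1/(2^{j/d}-1)$ of its light elements act nontrivially. The elements that are trivial on this qubit form a proper subspace, which has at most $M_{j-1}$ light elements. The total number of light elements is therefore at most
\begin{equation}
M_{j-1}\left(1-\frac{1}{2^{j/d}-1}\right)^{-1}=M_{j}.
\end{equation}
Finally,
\begin{equation}
\sum_{i>2d}\frac{1}{2^{i/d}-2}\leq d\int_{2}^{\infty}\frac{dy}{2^{y}-2}=\frac{d}{2},
\end{equation}
so $M_{j}\leq4^{d}e^{d/2}<8^{d}$.
\end{proof}

For an operator $M$ on $n$ qubits, let $\|M\|_{p}=(2^{-n}\tr|M|^{p})^{1/p}$. Let $\mathcal{T}_{\theta}$ be the linear map that multiplies each Pauli operator $Q$ by $\theta^{\wt(Q)}$. Montanaro and Osborne \cite{Montanaro2010} proved the following hypercontractive inequality: \emph{if $M$ is Hermitian, $1\leq p\leq2\leq q$, and $0\leq\theta\leq\sqrt{(p-1)/(q-1)}$, then $\|\mathcal{T}_{\theta}M\|_{q}\leq\|M\|_{p}$.}

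\begin{lemma}\label{lem:hyper}
Consider an $\qcode{n,K,d}$ code with projector $P$, redundancy $r$, and Knill--Laflamme matrix $G$. With $\alpha_{Q}=(\tr(PQ)/K)^{2}$, we have
\begin{gather}
\sum_{Q}\alpha_{Q}z^{\wt(Q)}\leq2^{2zr}\qquad(0\leq z\leq1),\\
\|G\|\leq2^{d+1}(1+2r/d)^{t}.
\end{gather}
\end{lemma}
\begin{proof}
We have $2^{r}P=\sum_{Q}(\tr(PQ)/K)\,Q$ and $\|2^{r}P\|_{p}=2^{r(1-1/p)}$. The first sum therefore equals
\begin{equation}
\|\mathcal{T}_{\sqrt{z}}(2^{r}P)\|_{2}^{2}\leq\|2^{r}P\|_{1+z}^{2}=2^{2zr/(1+z)}.
\end{equation}

For the second inequality, let $v\in\mathbb{C}^{\mathcal{E}}$ be a unit vector. Write $M=\sum_{E}v_{E}E=M_{1}+iM_{2}$, where $M_{1}$ and $M_{2}$ are real combinations of the elements of $\mathcal{E}$. Then $\|M_{1}\|_{2}^{2}+\|M_{2}\|_{2}^{2}=1$, and
\begin{equation}
v^{\dagger}Gv=\frac{\tr(PM^{\dagger}M)}{K}\leq\frac{2\tr(PM_{1}^{2})+2\tr(PM_{2}^{2})}{K}.
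\end{equation}
Put $p=1+r/d$ and $\theta=(2p-1)^{-1/2}$. Applying hypercontractivity to $\mathcal{T}_{1/\theta}M_{j}$ gives $\|M_{j}\|_{2p}\leq\theta^{-t}\|M_{j}\|_{2}$. By H\"older's inequality,
\begin{align}
\frac{\tr(PM_{j}^{2})}{K}&\leq2^{r/p}\|M_{j}\|_{2p}^{2}\nonumber\\
&\leq2^{d}(1+2r/d)^{t}\|M_{j}\|_{2}^{2}.
\end{align}
Summing over $j=1,2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:numeric}
Suppose $d\geq3$ and Eq.~\eqref{eq:reduction} holds. Put $x=\sqrt{t/n}$ and $\gamma=2^{-4xr}$. Then $t\leq n/4$ and $(1-\gamma)^{8^{d}}V(n,t)<1$.
\end{lemma}
\begin{proof}
Since $s>0$ and $25<2^{14/3}<26$, we have
\begin{equation}
24\cdot2^{s}\leq n/d\leq26\cdot2^{s}.
\end{equation}
As $t\leq d/2$, this gives $t\leq n/4$ and $x\leq(48\cdot2^{s})^{-1/2}$. Equation~\eqref{eq:volume} with $u=d/2$, together with $156e<2^{9}$, gives
\begin{equation}\label{eq:Vs}
V(n,t)<2^{(s+9)d/2}.
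\end{equation}

Next, $4xr\leq d\eta$, where $\eta=s2^{-s/2}/\sqrt{3}$. The maximum of $s2^{-15s/32}$ over $s>0$ is $32/(15e\ln2)<1.14$, and $1.14\cdot2^{9/32}<\sqrt{3}$. Therefore
\begin{equation}\label{eq:eta}
0<\eta\leq2^{-(s+9)/32}<1.
\end{equation}

Put $z=2^{-\eta}$, so that $1/2<z<1$ and $\gamma\geq z^{d}$. Since $md-i\geq m$ for $m\geq1$ and $0\leq i<d$,
\begin{align}
-\ln(1-z)&=\sum_{m\geq1}\sum_{i=0}^{d-1}\frac{z^{md-i}}{md-i}\leq\sum_{m\geq1}\sum_{i=0}^{d-1}\frac{2^{i}z^{md}}{m}\nonumber\\
&\leq-2^{d}\ln(1-z^{d}).
\end{align}
Hence $(1-\gamma)^{2^{d}}\leq1-z\leq\eta$. For $d\geq3$ we have $4^{d}\geq16d$, so Eq.~\eqref{eq:eta} yields
\begin{equation}
(1-\gamma)^{8^{d}}\leq\eta^{4^{d}}\leq2^{-(s+9)d/2}.
\end{equation}
Multiplying by Eq.~\eqref{eq:Vs} proves the lemma.
\end{proof}

\end{document}
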